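\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{The Critical Dimension for Second-Moment Memory in Adam}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam can fail under a prescribed learning rate, and it is natural to ask
whether a better learning-rate rule would repair it.  We show that the answer
depends on how the dimension \(d\) compares with the second-moment memory
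length \(M_2=(1-\beta_2)^{-1}\).  For \(\beta_1\in\{0,\beta_2\}\) and
\(M_2\ge2\), some rule drives the gradient to zero on every smooth problem with
bounded variance if and only if \(d\le M_2\).  When \(d>M_2\), there is a convex
problem on which every Adam update points uphill, for every realization of the
noise.  Even a rule that knows the objective and all future samples makes no
progress.  For \(d\gtrsim M_2\log M_2\), zero offset, and unit variance, the
smallest gradient norm that a rule can guarantee is
\(\Theta(\sqrt{d/(M_2\log M_2)})\).
\end{abstract}

\section{Introduction}

Adam normalizes each coordinate using roughly the last
\(M_2=(1-\beta_2)^{-1}\) squared gradients \cite{kingma}.  Kim \cite{kim}
showed that, under a two-point oracle, this memory can hold the average
gradient of a one-dimensional convex problem above \(\frac12M_2^{-1/2}\).  That
bound covers learning rates that depend on the past.  It requires them to be at
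most \(M_2/(64T)\), where the horizon satisfies \(T\ge M_2^{3/2}\).  We ask when
the restriction on the learning rate can be removed altogether.

An unrestricted rule is hard to defeat.  It can stand still while the direction
is unfavorable and move only when the direction is useful.  A bound on the
expected update is then of no help.  A lower bound valid for all horizons must
exclude useful directions on every history of the noise, however unlikely.

Our first result does this.  We place a two-point oracle in each coordinate and
let exactly one coordinate receive its outlier at each step.  If \(d>M_2\) and
\(\beta_1\in\{0,\beta_2\}\), every update points uphill.  With \(\beta_1=0\),
zero offset, and \(d\ge2M_2\), the gradient norm stays above
\(\frac18M_2^{-1/2}\) surely, at all times, and for all nonnegative learning
rates.

Our second result shows that no smaller dimension works.  For \(d\le M_2\), one
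rule that sees only the sampled gradients makes Adam converge on every smooth
problem with bounded variance.  The proof uses a fixed-point argument to find
histories that share one denominator and whose numerators average to a positive
multiple of the true gradient.  For intermediate \(\beta_1\), we locate the
threshold between \(M_2\) and \(4M_2+2\).  At the default values
\((\beta_1,\beta_2)=(0.9,0.999)\), a convergent rule exists for \(d\le1000\) and
none exists for \(d\ge1012\).

Finally, for \(d\gtrsim M_2\log M_2\), we determine the error of the best rule
up to absolute constants, in both the Euclidean and the \(\ell_1\)
normalization.

\paragraph{Related work.}
The counterexamples of \cite{reddi,heilman,zhang} concern prescribed stepsize
schedules.  They do not address methods that choose Adam's scalar learning rate
during the run \cite{baydin,schaipp}.  For signSGD, which is the memoryless case
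\(M_2=1\), Karimireddy et al.\ give two-dimensional examples that defeat every
stepsize sequence \cite{karimireddy}.  Their argument confines the sign vectors
to a subspace.  We find the dimension at which failure for all stepsizes begins
when the denominator has memory.

The closest lower bounds for Adam are those of Kim \cite{kim} and of Kim and
Fan \cite{kimfan}.  The latter allows all scalar hyperparameters to be
predictable, with no cap on the step.  It works on the event that one coordinate
sees no outlier before time \(T\).  At finite variance it gives a bound of order
\(T^{-1/4}\) in dimension of order \(\sqrt T\).  Our bounds fix
\(\beta_1,\beta_2\), hold surely on one instance, and do not decay with \(T\).
We take the corridor objective from \cite{yu,kim}.  From \cite{kimfan} we take
its use along a linear functional, the idea of letting uphill coordinates cancel
the progress of others, and the paired coordinates in
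Section~\ref{sec:floors}.  The exponent \(1/4\) in our \(\ell_1\) bound already
appears in upper bounds for constant steps \cite{defossez,xie}.

\section{Effect of memory shorter than the dimension}

\subsection{Adam and the one-hot oracle}

Throughout, \(1/2\le\beta_2<1\) and \(0\le\beta_1\le\beta_2\).  Put
\[
 \rho=1-\beta_2,\qquad M_2=\rho^{-1},\qquad
 \Lambda=\frac{1-\beta_1}{1-\beta_1/\sqrt{\beta_2}}\le1+\sqrt{\beta_2}\le2.
\]
From \(m_0=v_0=0\), Adam computes, coordinate by coordinate,
\begin{gather*}
 m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
 v_t=\beta_2v_{t-1}+\rho g_t^2,\\
 u_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\eps_t},\qquad
 x_{t+1}=x_t-\eta_tu_t,
\end{gather*}
with \(0/0=0\).  The learning rate \(\eta_t\ge0\) is a scalar.  The offsets
\(\eps_t\ge0\) form a deterministic sequence with a finite limit \(\eps\).
Omitting bias correction only rescales \(\eta_t\) and \(\eps_t\) by positive
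factors tending to one, so that version is included.

At time \(t\), the sample of age \(s\in\{0,\ldots,t-1\}\) enters the two
corrected moments with weights
\[
 \alpha_s=\frac{(1-\beta_1)\beta_1^s}{1-\beta_1^t},\qquad
 \nu_s=\frac{\rho\beta_2^s}{1-\beta_2^t}.
\]
Each family sums to one, and
\begin{equation}
 \nu_s\ge\rho\beta_2^s,\qquad
 \alpha_s\le M_2\nu_s,\qquad
 \sum_s\alpha_s\beta_2^{-s/2}
 =\Lambda\frac{1-(\beta_1/\sqrt{\beta_2})^t}{1-\beta_1^t}\le\Lambda.
 \label{eq:weights}
\end{equation}
Cauchy--Schwarz and \(\beta_1\le\beta_2\) give
\begin{equation}
 m_{t,i}^2\le M_2v_{t,i},\qquad |u_{t,i}|\le\sqrt{M_2}.
 \label{eq:bounded}
\end{equation}

Let \(n\ge3\), let \(0<b\le1/n\), and let \(I\) be uniform on
\(\{1,\ldots,n\}\).  The one-hot oracle returns
\begin{equation}
 Z=e_I-b\one\in\R^n,\qquad
 a=\E Z=\Bigl(\frac1n-b\Bigr)\one,\qquad
 \E\norm{Z-a}_2^2=1-\frac1n.
 \label{eq:oracle}
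\end{equation}

\subsection{Weight calculation}

Feed Adam the samples \(g_t=e_{I_t}-b\one\), and define the probability vectors
\[
 q=\sum_s\alpha_se_{I_{t-s}},\qquad p=\sum_s\nu_se_{I_{t-s}}.
\]
The corrected moments in coordinate \(j\) are \(q_j-b\) and
\(b^2+(1-2b)p_j\).  Therefore
\begin{equation}
 \ip{\one}{u_t}=\sum_{j=1}^n(q_j-b)\psi(p_j),\qquad
 \psi(r)=\frac1{\sqrt{b^2+(1-2b)r}+\eps_t}.
 \label{eq:sum}
\end{equation}
The function \(\psi\) is strictly decreasing.  It is also convex, being the
reciprocal of a positive concave function.

The entries of \(p\) average to \(1/n\), while the coordinate of the newest
outlier has \(p_{I_t}\ge1/M_2\).  Hence
\[
 \boxed{n>M_2\quad\Longrightarrow\quad
 p_{I_t}>1/n\ \text{ on every history}.}
\]
The only positive entry of the current gradient is then always damped more than
the average entry.

\begin{theorem}[Sure ascent]
\label{thm:ascent}
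Suppose that
\begin{equation}
 \bigl(n>M_2\text{ and }\beta_1\in\{0,\beta_2\}\bigr)
 \qquad\text{or}\qquad n\ge\Lambda^2M_2+2.
 \label{eq:condition}
\end{equation}
For every \(\bar\eps\ge0\) there is \(b\in(0,1/n)\) such that, under the oracle
\eqref{eq:oracle},
\[
 \ip{a}{u_t}<0
\]
for every \(t\ge1\), every sequence \(I_1,\ldots,I_t\), and every
\(\eps_t\in[0,\bar\eps]\).
\end{theorem}

The statement involves no probability.  It applies equally to independent,
cyclic, and reshuffled sampling.

\subsection{Proof of Theorem~\ref{thm:ascent}}

\begin{proof}
Since \(\psi\le1/b\), equation \eqref{eq:sum} gives
\begin{equation}
 \ip{\one}{u_t}\le S+\frac{1-nb}{b},\qquad
 S=\sum_j\Bigl(q_j-\frac1n\Bigr)\psi(p_j).
 \label{eq:split}
\end{equation}
By convexity,
\begin{equation}
 \frac1n\sum_j\psi(p_j)\ge\psi(1/n).
 \label{eq:jensen}
\end{equation}

If \(\beta_1=0\) and \(n>M_2\), then \(q=e_{I_t}\) and
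\(p_{I_t}\ge\rho>1/n\).  Thus
\[
 S\le\psi(\rho)-\psi(1/n)<0.
\]

If \(\beta_1=\beta_2\) and \(n>M_2\), then \(q=p\) and
\[
 S=\sum_j\Bigl(p_j-\frac1n\Bigr)\bigl(\psi(p_j)-\psi(1/n)\bigr)
 \le\Bigl(\rho-\frac1n\Bigr)\bigl(\psi(\rho)-\psi(1/n)\bigr)<0.
\]
Here every summand is nonpositive, and we kept only \(j=I_t\).

For general \(\beta_1\), use \(p_{I_{t-s}}\ge\rho\beta_2^s\).  The map
\(y\mapsto(y^{-1}+\eps_t)^{-1}\) is increasing and concave, so
\eqref{eq:weights} yields
\begin{equation}
 \sum_jq_j\psi(p_j)
 \le\sum_s\frac{\alpha_s}{\sqrt{(1-2b)\rho\beta_2^s}+\eps_t}
 \le\frac1{\sqrt{(1-2b)\rho}/\Lambda+\eps_t}.
 \label{eq:positive-part}
\end{equation}
At \(b=1/n\), the right side is below \(\psi(1/n)\) exactly when
\(n(n-2)/(n-1)>\Lambda^2M_2\).  This holds if \(n\ge\Lambda^2M_2+2\).

In all three cases, \(S\) has an upper bound that is independent of \(t\) and of
the history, continuous in \((b,\eps_t)\), and negative on the compact set
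\(\{1/n\}\times[0,\bar\eps]\).  Taking \(b<1/n\) close enough to \(1/n\) makes
the right side of \eqref{eq:split} negative.  For this \(b\), the mean \(a\) is
a positive multiple of \(\one\).
\end{proof}

\section{From sure ascent to optimization}

\subsection{Problems and rules}

A \emph{problem} consists of a lower-bounded function \(f:\R^d\to\R\) with
\(1\)-Lipschitz gradient, a starting point \(x_1\), and an oracle
\(g_t=G(x_t,\omega_t)\) with i.i.d.\ \(\omega_t\), such that
\[
 \E G(x,\omega)=\nabla f(x),\qquad
 \E\norm{G(x,\omega)-\nabla f(x)}_2^2\le1
\]
for all \(x\).  Write \(\Delta=f(x_1)-\inf f\).  A \emph{rule} chooses
\(\eta_t\ge0\) as a measurable function of \(g_1,\ldots,g_t\).  Like a line
search, it may inspect \(u_t\) before moving.  The error floor under the best
rule is
\begin{equation}
 \Phi(d)=\inf_{\text{rules}}\ \sup_{\text{problems}}\
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\norm{\nabla f(x_t)}_2.
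 \label{eq:floor}
\end{equation}
Our lower bounds hold for all nonnegative sequences \((\eta_t)\), whether or not
they come from a rule.

\subsection{Hard instance}

Let \(Z\) be a finitely supported random vector with mean \(a\ne0\), and put
\(\mu=\norm a_2\).  Define
\begin{equation}
 f(x)=\int_{-\infty}^{\ip ax/\mu}\min\{(y+\mu)_+,\mu\}\,dy,\qquad
 G(x,\omega)=\nabla f(x)+Z(\omega)-a.
 \label{eq:instance}
\end{equation}
This is the corridor of \cite{kim} laid along \(a\).  The function is convex and
nonnegative, its gradient is \(1\)-Lipschitz, and \(\nabla f(x)=a\) whenever
\(\ip ax\ge0\).  Start at \(x_1=Wa/\mu\) with \(W\ge0\).  Then
\(\Delta=\mu W+\mu^2/2\), which can be set to one if \(\mu\le1\).

\begin{lemma}[Confinement]
\label{lem:confinement}
Suppose \(\ip a{u_t}\le0\) for every \(t\) and all inputs \(g_1,\ldots,g_t\) in
the support of \(Z\).  Then, on \eqref{eq:instance}, every realization of the
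noise and every sequence \(\eta_t\ge0\) give
\begin{equation}
 \nabla f(x_t)=a,\qquad f(x_{t+1})\ge f(x_t)\qquad(t\ge1).
 \label{eq:confined}
\end{equation}
\end{lemma}

\begin{proof}
Suppose \(\ip a{x_s}\ge0\) for all \(s\le t\).  Then \(g_1,\ldots,g_t\) lie in
the support of \(Z\), so
\(\ip a{x_{t+1}}=\ip a{x_t}-\eta_t\ip a{u_t}\ge\ip a{x_t}\).  Induction gives
both claims.
\end{proof}

\subsection{Lower bound for all learning rates}

\begin{theorem}[Optimization lower bound]
\label{thm:lower}
If \(n=d\) satisfies \eqref{eq:condition}, there is a convex problem in
dimension \(d\), with \(\Delta=1\) and \(a\ne0\), on which \eqref{eq:confined}
holds surely for every sequence \(\eta_t\ge0\).  If \(\beta_1=0\),
\(\eps_t=0\), and \(d\ge2M_2\), the problem can be chosen so that
\[
 \norm{\nabla f(x_t)}_2\ge\frac18M_2^{-1/2}\qquad(t\ge1).
\]
\end{theorem}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:ascent} with
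\(\bar\eps=\sup_t\eps_t\), and then Lemma~\ref{lem:confinement}.

For the second, use \eqref{eq:oracle} on \(n=\lceil2M_2\rceil\) coordinates with
\(b=4/(5n)\), and set the other coordinates of \(Z\) to zero.  By \eqref{eq:sum}
and \eqref{eq:jensen},
\[
 \ip{\one}{u_t}\le\psi(2/n)-\frac45\psi(1/n).
\]
The right side is nonpositive exactly when \(7(1-2b)\ge9nb^2\).  This holds
because \(nb=4/5\) and \(b\le1/5\).  Finally, \(n\le\frac52M_2\) gives
\(\norm a_2=1/(5\sqrt n)\ge\frac18M_2^{-1/2}\).
\end{proof}

\begin{remark}
The bound of \cite{kim} permits arbitrarily large offsets.  Once the cap on
\(\eta_t\) is removed, a rapidly growing offset and a proportional learning rate
let Adam imitate SGD.  Some restriction on the offsets is therefore necessary.
The next section shows that the larger dimension is necessary too.
\end{remark}

\section{Long-memory comparison}

Divide time into phases \(k=1,2,\ldots\), where phase \(k\) has \(k^2\) steps and
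ends at time \(t_k\).  Let \(\bar g_k\) be the average of the gradients sampled
in that phase.  The \emph{waiting rule} is
\begin{equation}
 \eta_{t_k}=\frac{\ip{\bar g_k}{u_{t_k}}_+}{\norm{u_{t_k}}_2^2},\qquad
 \eta_t=0\ \text{ at all other times}.
 \label{eq:rule}
\end{equation}
Adam's moments continue to be updated at every step.

\begin{theorem}[Convergence below the threshold]
\label{thm:upper}
If \(d\le M_2\), then on every problem the waiting rule gives
\(\nabla f(x_t)\to0\) almost surely and \(\E\norm{\nabla f(x_t)}_2\to0\).
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the threshold.

\begin{corollary}[Critical dimension]
For \(\beta_1\in\{0,\beta_2\}\),
\[
 \Phi(d)=0\quad\Longleftrightarrow\quad d\le M_2.
\]
For every \(\beta_1\le\beta_2\), we have \(\Phi(d)=0\) if \(d\le M_2\), and
\(\Phi(d)>0\) if \(d\ge\Lambda^2M_2+2\).
\end{corollary}

At \((\beta_1,\beta_2)=(0.9,0.999)\), these two bounds are \(M_2=1000\) and
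\(\Lambda^2M_2+2<1012\).

\subsection{Histories with a common denominator}

For a sequence \(z=(z_0,z_1,\ldots)\) in \(\R^d\), indexed by age, set
\[
 m(z)=(1-\beta_1)\sum_{s\ge0}\beta_1^sz_s,\qquad
 V(z)=\rho\sum_{s\ge0}\beta_2^sz_s^2,\qquad
 U(z)=\frac{m(z)}{\sqrt{V(z)}+\eps}.
\]
If \(V(z)\) is finite, the first series converges absolutely and
\(|U_i(z)|\le\sqrt{M_2}\).  Call a law \(P\) with mean \(a\) \emph{escapable} if
there is a sequence \(z\) in its support such that \(V(z)\) is finite,
\(V_i(z)>0\) whenever \(a_i\ne0\), and \(\ip a{U(z)}>0\).

\begin{lemma}[Existence of a descent history]
\label{lem:history}
If \(d\le M_2\), every law on \(\R^d\) with nonzero mean is escapable.
\end{lemma}

\begin{proof}
The mean \(a\) lies in the convex hull of the support.  By Carath\'eodory's
theorem for cones, there are \(n\le d\) support points \(z^1,\ldots,z^n\), a
strictly positive probability vector \(\pi\), and \(c>0\) such that
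\[
 \sum_{j=1}^n\pi_jz^j=ca.
\]
Let \(\Sigma\) be the probability simplex in \(\R^n\).  For a sequence \(w\) of
symbols from \(\{1,\ldots,n\}\), define
\[
 p(w)=\rho\sum_{s\ge0}\beta_2^se_{w_s},\qquad
 q(w)=(1-\beta_1)\sum_{s\ge0}\beta_1^se_{w_s}.
\]

Every \(r\in\Sigma\) equals \(p(w)\) for some \(w\).  Indeed, some entry
satisfies \(r_{w_0}\ge1/n\ge\rho\).  Then
\((r-\rho e_{w_0})/\beta_2\in\Sigma\), and we can repeat the choice.  This
covering property of the simplex is classical; see \cite{gaskets}.

It follows that the convex sets
\[
 Q(r)=\operatorname{conv}\{q(w):p(w)=r\},\qquad r\in\Sigma,
\]
are nonempty.  The map \(Q\) has closed graph, because the space of symbol
sequences is compact, \(p\) and \(q\) are continuous on it, and each point of
\(Q(r)\) is a convex combination of at most \(n\) points \(q(w)\).  If
\(r_j=0\), the symbol \(j\) cannot occur in any \(w\) with \(p(w)=r\).  Hence
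\begin{equation}
 r_j=0,\quad y\in Q(r)\qquad\Longrightarrow\qquad y_j=0.
 \label{eq:faces}
\end{equation}

Kakutani's theorem \cite{kakutani} states that a set-valued self-map of a
nonempty compact convex subset of Euclidean space has a fixed point if it has
closed graph and nonempty convex values.  Apply it on \(\Sigma\times\Sigma\) to
\[
 (r,y)\longmapsto
 \Bigl(\operatorname*{arg\,max}_{r'\in\Sigma}\ip{r'}{\pi-y}\Bigr)\times Q(r),
\]
and let \((r,y)\) be a fixed point.  If \(y\ne\pi\), then \(\pi-y\) has a
positive entry and also a negative entry, say the \(j\)-th.  Maximality forces
\(r_j=0\).  By \eqref{eq:faces}, \(y_j=0\), which contradicts \(y_j>\pi_j\).
Thus \(\pi\in Q(r)\), and \eqref{eq:faces} shows that \(r\) is strictly positive.

Write \(\pi=\sum_l\lambda_lq(w^l)\) as a convex combination with \(p(w^l)=r\).
The gradient sequences \(\zeta^l=(z^{w^l_s})_{s\ge0}\) all have the same second
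moment \(V^*=\sum_jr_j(z^j)^2\), and \(V_i^*>0\) whenever \(a_i\ne0\).  Their
first moments satisfy \(\sum_l\lambda_lm(\zeta^l)=ca\).  Consequently,
\[
 \sum_l\lambda_l\ip a{U(\zeta^l)}
 =c\sum_{i:\,a_i\ne0}\frac{a_i^2}{\sqrt{V_i^*}+\eps}>0.
\]
At least one \(\zeta^l\) has the required properties.
\end{proof}

\subsection{Finite histories}

\begin{lemma}[Stability of a descent history]
\label{lem:stable}
Let \(P\) be escapable, with mean \(a\) and sequence \(z\).  For every \(K>0\)
there are \(\ell\in\mathbb N\) and \(\gamma>0\) such that, for all sufficiently
large \(t\), the conditions
\[
 \norm{v_{t-\ell}}_1\le K,\qquad
 \max_{0\le s<\ell}\norm{g_{t-s}-z_s}_2<\gamma,\qquad
 \norm{a'-a}_2<\gamma
\]
imply \(\ip{a'}{u_t}\ge\gamma\).
\end{lemma}

\begin{proof}
By \eqref{eq:bounded}, the state at time \(t-\ell\) contributes at most
\(\beta_1^\ell\sqrt{M_2K}\) to each entry of \(m_t\), and at most
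\(\beta_2^\ell K\) to each entry of \(v_t\).  Taking \(\ell\) large, then
\(\gamma\) small and \(t\) large, makes the corrected moments and the offset
uniformly as close as we wish to \(m(z)\), \(V(z)\), and \(\eps\).

If \(a_i\ne0\), then \(V_i(z)>0\), so \(a_i'u_{t,i}\) is close to \(a_iU_i(z)\).
If \(a_i=0\), then \(|a_i'u_{t,i}|\le\gamma\sqrt{M_2}\).  We can therefore ensure
\(\ip{a'}{u_t}\ge\frac12\ip a{U(z)}\ge\gamma\).
\end{proof}

\subsection{Proof of the convergence theorem}

Under the waiting rule, the iterate has a constant value \(y_k\) during phase
\(k\).  Let \(P_k\) be the law of the oracle at \(y_k\).

\begin{proposition}[Limit laws]
\label{prop:limits}
On every problem, in any dimension, \(H=\sup_k\norm{\nabla f(y_k)}_2^2\) has
finite expectation.  Almost surely, no weak limit point of \((P_k)\) is
escapable.
\end{proposition}

\begin{proof}
Let \(\delta_k=\norm{\bar g_k-\nabla f(y_k)}_2\) and
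\(s_k=\ip{\bar g_k}{u_{t_k}}_+/\norm{u_{t_k}}_2\).  Smoothness and
\eqref{eq:rule} give
\[
 f(y_{k+1})\le f(y_k)-\frac12s_k^2+s_k\delta_k
 \le f(y_k)-\frac14s_k^2+\delta_k^2.
\]
Since \(\E\delta_k^2\le k^{-2}\), both \(\sum_k\delta_k^2\) and \(\sum_ks_k^2\)
are finite almost surely.  The inequality
\(\norm{\nabla f}_2^2\le2(f-\inf f)\) gives
\(H\le2\Delta+2\sum_k\delta_k^2\), so \(\E H<\infty\).  By \eqref{eq:bounded},
\begin{equation}
 \ip{\nabla f(y_k)}{u_{t_k}}_+\le\sqrt{dM_2}\,(s_k+\delta_k)\longrightarrow0
 \quad\text{almost surely}.
 \label{eq:vanishing}
\end{equation}
Also \(\E\norm{v_t}_1\le1+\E H\) for all \(t\).  For each fixed \(\ell\), Markov's
inequality and the Borel--Cantelli lemma show that, almost surely,
\begin{equation}
 \beta_2^{k^2-\ell}\norm{v_{t_{k-1}}}_1\le1
 \label{eq:forgotten}
\end{equation}
for all large \(k\).

Fix an integer \(R\).  The laws with second moment at most \(R\) form a compact
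metrizable space \(\mathcal P_R\) under weak convergence, and the mean is
continuous on it.  Let \(P\in\mathcal P_R\) be escapable, and apply
Lemma~\ref{lem:stable} with \(K=2R+1\).  Each \(z_s\) lies in the support of
\(P\).  Hence there are \(\theta>0\) and an open neighborhood \(N\) of \(P\) in
\(\mathcal P_R\) with two properties.  Every law in \(N\) has mean within
\(\gamma\) of that of \(P\), and it gives mass at least \(\theta\) to the open
\(\gamma\)-ball around each of \(z_0,\ldots,z_{\ell-1}\).

Condition on the history before phase \(k\).  Suppose that \(k\) is large,
\(P_k\in N\), and \eqref{eq:forgotten} holds.  By Markov's inequality, the first
\(k^2-\ell\) samples of the phase contribute at most \(2R\) to
\(\norm{v_{t_k-\ell}}_1\) with probability at least \(1/2\).  Independently, the
last \(\ell\) samples fall in the prescribed balls with probability at least
\(\theta^\ell\).  Thus \(\ip{\nabla f(y_k)}{u_{t_k}}\ge\gamma\) has conditional
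probability at least \(\theta^\ell/2\).

By L\'evy's conditional Borel--Cantelli lemma, adapted events occur infinitely
often almost surely on the set where their conditional probabilities have
infinite sum.  In view of \eqref{eq:vanishing}, \((P_k)\) visits \(N\) only
finitely often, almost surely.  Countably many such neighborhoods cover the
escapable laws in \(\mathcal P_R\).  Finally, the whole sequence \((P_k)\) lies
in \(\mathcal P_R\) once \(R\ge1+H\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:history} and Proposition~\ref{prop:limits}, almost surely every
limit point of \((P_k)\) has mean zero.  Compactness of \(\mathcal P_R\) and
continuity of the mean give \(\nabla f(y_k)\to0\).  Domination by \(\sqrt H\)
gives convergence in expectation.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} gives no rate, and the descent histories it uses can be
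very rare.  Its rule also inspects the current direction.  We do not determine
the threshold for rules that must fix \(\eta_t\) before seeing \(g_t\), although
Theorem~\ref{thm:lower} applies to them.
\end{remark}

The same threshold governs exact line search, which takes
\(\eta_t\in\operatorname{arg\,min}_{\eta\ge0}f(x_t-\eta u_t)\).  The proof is in
Appendix~\ref{app:line}.

\begin{corollary}[Exact line search]
\label{cor:line}
Let \(f\) be a strongly convex average of finitely many functions with Lipschitz
gradients, sampled independently and uniformly.  If \(d\le M_2\), Adam with
exact line search converges almost surely to the minimizer.  If \(n=d\) satisfies
\eqref{eq:condition}, then on
\[
 f(x)=\frac1d\sum_{i=1}^d\frac12\norm{x+e_i}_2^2
\]
there is a nonoptimal starting point from which it never moves.
\end{corollary}

\section{Dimension-dependent floors}
\label{sec:floors}

When the dimension exceeds the memory by a logarithmic factor, most coordinates
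of the one-hot oracle have forgotten their last outlier.  They then move uphill
at constant speed, which is enough to cancel a much larger gradient elsewhere.

We also consider the coordinatewise noise normalization of \cite{yu,kimfan}.
Define \(\Phi_1(d)\) by \eqref{eq:floor} with \(\norm{\nabla f}_1\) in place of
\(\norm{\nabla f}_2\), restricted to problems whose coordinate standard
deviations satisfy \(\sum_i\sigma_i\le1\) at every point.

\begin{theorem}[Order of the optimal floor]
\label{thm:floors}
There is an absolute constant \(C_0\) such that, for \(\eps_t=0\) and
\(d\ge C_0M_2\log M_2\),
\[
 \Phi(d)\asymp\sqrt{\frac d{M_2\log M_2}},\qquad
 \Phi_1(d)\asymp(M_2\log M_2)^{-1/4}.
\]
The implied constants are absolute.  The lower bounds hold surely, at every
iterate, on convex problems.  The waiting rule attains both upper bounds.
\end{theorem}

\begin{proof}[Proof of the lower bounds]
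Use \eqref{eq:oracle} with \(n=\lceil C_1M_2\log M_2\rceil\) and \(b=1/(2n)\).
Let \(\ell=\lceil M_2\log(4n^2)\rceil\).  At least \(n-\ell\) coordinates have
received no outlier in the last \(\ell\) steps.  For each of them,
\(p_j\le\beta_2^\ell\le b^2\), and so \(b\psi(p_j)\ge1/2\).  The right side of
\eqref{eq:positive-part} is at most \(3\sqrt{M_2}\).  For a sufficiently large
absolute constant \(C_1\), equation \eqref{eq:sum} gives
\[
 \ip{\one}{u_t}\le3\sqrt{M_2}-\frac{n-\ell}2\le-\frac n4.
\]
With zero offset, multiplying this block of coordinates by \(\lambda>0\) leaves
its direction unchanged.  The scaled block has mean \(\lambda\one/(2n)\), so it
contributes at most \(-\lambda/8\) to \(\ip a{u_t}\).

For \(\Phi\), take \(k=\lfloor(d-1)/n\rfloor\ge d/(4n)\) blocks with
\(\lambda=k^{-1/2}\).  Their total variance is at most one, and their total
contribution is at most \(-\sqrt k/8\).  Add one noiseless coordinate with value
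\(\sqrt k/8\), whose direction equals one, and pad with zeros.  Then
\(\ip a{u_t}\le0\) surely and \(\norm a_2\ge\sqrt k/8\).  Apply
Lemma~\ref{lem:confinement}.

For \(\Phi_1\), take one block with \(\lambda=1/(2\sqrt n)\).  Its standard
deviations sum to at most \(1/2\).  Following \cite{kimfan}, add a pair of
coordinates \((h+\chi/4,h-\chi/4)\), where \(\chi\) is a uniform sign and
\(0<h\le1/8\).  Now \(\sum_i\sigma_i\le1\).  The numerators of the pair are
\(h\pm\bar\chi/4\) with \(|\bar\chi|\le1\), and its denominators \(D_\pm\) lie in
\([1/4-h,1/4+h]\).  The pair contributes
\[
 h\left[h\Bigl(\frac1{D_+}+\frac1{D_-}\Bigr)
 +\frac{\bar\chi}4\Bigl(\frac1{D_+}-\frac1{D_-}\Bigr)\right]
 \le h(16h+32h)=48h^2.
\]
For \(h=n^{-1/4}/28\), this is at most \(\lambda/8\).
Lemma~\ref{lem:confinement} applies with \(\norm a_1\ge2h\).
\end{proof}

The upper bounds rest on a scalar estimate, proved in
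Appendix~\ref{app:drift}.

\begin{lemma}[Stationary drift]
\label{lem:drift}
Let \(\eps=0\), and let \(z_0,z_1,\ldots\) be i.i.d.\ real variables with mean
\(h\ne0\) and variance \(\sigma^2\).  For an absolute constant \(C\),
\[
 h\,\E U(z)\ge\frac{h^2}{2\sqrt{h^2+\sigma^2}}
 -\frac{C\sigma}{\sqrt{M_2\log M_2}}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:floors}]
Let \(P\) be a limit point of \((P_k)\), with mean \(a\) and coordinate standard
deviations \(\sigma_i\).  Variances are lower semicontinuous on
\(\mathcal P_R\), so \(P\) inherits the noise constraint.  By
Proposition~\ref{prop:limits}, we may assume that \(P\) is not escapable.

An i.i.d.\ sequence \(z\) from \(P\) almost surely has finite \(V(z)\), with
\(V_i(z)>0\) whenever \(a_i\ne0\).  Hence \(\ip a{U(z)}\le0\) almost surely.
Summing Lemma~\ref{lem:drift} over coordinates gives
\[
 \sum_{i:\,a_i\ne0}\frac{a_i^2}{\sqrt{a_i^2+\sigma_i^2}}
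 \le\frac{2C\sum_i\sigma_i}{\sqrt{M_2\log M_2}}.
\]
If \(\sum_i\sigma_i^2\le1\), the left side is at least
\(\norm a_2^2/(\norm a_2+1)\), and \(\sum_i\sigma_i\le\sqrt d\).  If
\(\sum_i\sigma_i\le1\), Cauchy--Schwarz bounds the left side below by
\(\norm a_1^2/(\norm a_1+1)\).  These inequalities give the claimed orders for
\(\norm a_2\) and \(\norm a_1\), respectively.  By compactness, the same bounds
hold almost surely for the limit superior of the gradient norm.  Since
\(\E H<\infty\), the reverse Fatou lemma transfers them to \eqref{eq:floor}.
\end{proof}

\appendix

\section{Stationary drift bound}
\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By symmetry, assume \(h>0\).  Write \(V=V(z)\), which is positive and finite
almost surely.  Then
\begin{equation}
 \E U(z)=(1-\beta_1)\sum_{s\ge0}\beta_1^s\,\E\frac{z_s}{\sqrt V}.
 \label{eq:ages}
\end{equation}
Fix \(s\), put \(g=z_s\), and let \(V'\) be the second moment of the sequence with
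\(z_s\) deleted.  Then \(V'\) has the law of \(V\), is independent of \(g\), and
satisfies
\begin{equation}
 V-\rho\beta_2^sg^2\ge\beta_2V'.
 \label{eq:deleted}
\end{equation}
Since \(\rho\le1/2\), we have \(\beta_2^{-1/2}-1\le\rho\) and
\(\log(1/\beta_2)\le2\rho\).

\emph{Case 1: \(h\ge2\sigma\sqrt\rho\).}
For \(\lambda>0\), let \(Y=\E[(V+\lambda)^{-1/2}\mid g]\) and \(\kappa=\E Y\).  By
\eqref{eq:deleted}, \(0\le Y\le\beta_2^{-1/2}\kappa\), so
\(\operatorname{Var}Y\le\rho\kappa^2\).  Cauchy--Schwarz and Jensen's inequality
give
\[
 \E\frac g{\sqrt{V+\lambda}}
 =h\kappa+\operatorname{Cov}(g,Y)
 \ge(h-\sigma\sqrt\rho)\kappa
 \ge\frac h{2\sqrt{h^2+\sigma^2+\lambda}}.
\]
Let \(\lambda\to0\) by bounded convergence and substitute into \eqref{eq:ages}.

\emph{Case 2: \(h<2\sigma\sqrt\rho\).}
Put \(\theta=h^2/(h^2+\sigma^2)\ge h^2/(3\sigma^2)\).  Cauchy--Schwarz gives
\(\Prb(g>0)\ge\theta\), so there is \(A\ge0\) with
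\(\Prb(g>A)\le\theta\le\Prb(g\ge A)\).  Another application gives
\begin{equation}
 \E[g\one_{\{g\le A\}}]\ge h-\sqrt{(h^2+\sigma^2)\theta}=0.
 \label{eq:truncated}
\end{equation}
For fixed \(\tau>0\), define
\[
 J(\tau)=\E\frac g{\sqrt{\tau^2+g^2}},\qquad
 r(\tau)=\E\frac{g^2}{\tau^2+g^2}.
\]
Then
\begin{equation}
 J(\tau)\ge-\sqrt{r(\tau)},\qquad J(\tau)\ge-\frac A\tau r(\tau).
 \label{eq:two-bounds}
\end{equation}
The first bound is Cauchy--Schwarz.  For the second, discard the values
\(g>A\), and combine \eqref{eq:truncated} with
\[
 \frac g{\sqrt{\tau^2+g^2}}\ge\frac g\tau-\frac A\tau\frac{g^2}{\tau^2+g^2}
 \qquad(g\le A).
\]
This inequality is immediate for \(g\le0\).  For \(g>0\), it follows from
\(\sqrt{1-x}\ge1-x\) on \([0,1]\).

Now take \(\tau^2=(V-\rho\beta_2^sg^2)/(\rho\beta_2^s)\), which is independent of
\(g\).  Then \(\E[g/\sqrt V]=(\rho\beta_2^s)^{-1/2}\E J(\tau)\).  By
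\eqref{eq:deleted}, \(\tau^2\ge\tau_0^2:=\beta_2V'/\rho\).  The variable
\(V''=\beta_2V'+\rho g^2\) has the law of \(V'\), so for \(\lambda>0\),
\[
 \E\frac{\rho g^2}{V''+\lambda}
 \le\E\log\frac{V''+\lambda}{\beta_2V'+\lambda}
 \le\E\log\frac{V''+\lambda}{\beta_2(V'+\lambda)}
 =\log\frac1{\beta_2}.
\]
Letting \(\lambda\to0\) gives \(\E r(\tau)\le\E r(\tau_0)\le2\rho\).

Let \(B=\{\tau_0<AM_2^{-1/4}\}\) and \(N=\lfloor\frac14M_2\log M_2\rfloor\).  We
can write \(\tau_0^2=\sum_{j\ge1}\beta_2^j(g_j')^2\) with independent copies
\(g_j'\) of \(g\).  Since \(\beta_2^N\ge M_2^{-1/2}\), the event \(B\) requires
\(g_j'<A\) for all \(j\le N\).  Thus
\[
 \Prb(B)\le(1-\theta)^N\le\exp\Bigl(1-\frac\theta4M_2\log M_2\Bigr).
\]
Use the first bound of \eqref{eq:two-bounds} on \(B\) and the second off \(B\).
This gives
\[
 \E J(\tau)\ge-\sqrt{2\rho\,\Prb(B)}-2\rho M_2^{1/4}.
\]
Summing in \eqref{eq:ages},
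\[
 h\,\E U(z)\ge
 -\Lambda h\left[3\exp\Bigl(-\frac{h^2M_2\log M_2}{24\sigma^2}\Bigr)
 +2M_2^{-1/4}\right]
 \ge-\frac{C'\sigma}{\sqrt{M_2\log M_2}}.
\]
The last step uses \(\sup_{x\ge0}xe^{-x^2}<\infty\) and
\(h<2\sigma M_2^{-1/2}\).  In this case the positive term in the lemma is at most
\(2\sigma/M_2\), so it is absorbed by increasing the constant.
\end{proof}

\section{Exact line search}
\label{app:line}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
Let \(f\) be \(\lambda\)-strongly convex, with components whose gradients are
\(L\)-Lipschitz.  The iterates stay in a compact sublevel set, so
\(\norm{v_t}_1\le K\) for a deterministic \(K\).  Exact minimization along the ray
gives
\[
 f(x_t)-f(x_{t+1})\ge\max\left\{\frac\lambda2\norm{x_{t+1}-x_t}_2^2,\
 \frac{\ip{\nabla f(x_t)}{u_t}_+^2}{2L\norm{u_t}_2^2}\right\}.
\]
By \eqref{eq:bounded}, both \(x_{t+1}-x_t\) and
\(\ip{\nabla f(x_t)}{u_t}_+\) tend to zero on every path.

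Suppose \(d\le M_2\), and let \(\bar x\) be any point other than the minimizer.
The oracle law at \(\bar x\) is escapable by Lemma~\ref{lem:history}.
Lemma~\ref{lem:stable} supplies \(\gamma>0\) and a word of \(\ell\) component
indices.  Let \(N\) be the open ball of radius \(\gamma/(2L)\) around \(\bar x\).

Apply the conditional Borel--Cantelli lemma along each residue class modulo
\(\ell\).  Almost surely, if the iterates visit \(N\) infinitely often, then
infinitely many of those visits are followed by the word.  For late visits, the
iterate stays within \(\gamma/L\) of \(\bar x\) while the word is sampled.  Then
\(\ip{\nabla f(x_t)}{u_t}\ge\gamma\) infinitely often, which is impossible.
Countably many such balls cover the complement of the minimizer.  Almost surely,
the minimizer is therefore the only limit point.

For the second claim, take \(b\) from Theorem~\ref{thm:ascent} and start at
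\(x_1=-b\one\).  The minimizer is \(-\one/d\), and the oracle at \(x_1\) is
\eqref{eq:oracle}.  As long as the iterate has not moved,
\(\ip{\nabla f(x_1)}{u_t}<0\).  By convexity, every positive step increases
\(f\), so the line search returns \(\eta_t=0\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{baydin}
A.~G. Baydin, R.~Cornish, D.~Mart\'inez Rubio, M.~Schmidt, and F.~Wood.
Online learning rate adaptation with hypergradient descent.
\emph{ICLR}, 2018.

\bibitem{gaskets}
D.~Broomhead, J.~Montaldi, and N.~Sidorov.
Golden gaskets: variations on the Sierpi\'nski sieve.
\emph{Nonlinearity}, 17, 2004.

\bibitem{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022.

\bibitem{heilman}
S.~Heilman and S.~Mohanty.
On the convergence of Adam, revisited.
arXiv:2607.03519, 2026.

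\bibitem{kakutani}
S.~Kakutani.
A generalization of Brouwer's fixed point theorem.
\emph{Duke Mathematical Journal}, 8:457--459, 1941.

\bibitem{karimireddy}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
\emph{ICML}, 2019.

\bibitem{kim}
J.~Kim.
Second-moment memory in coordinatewise Adam.
arXiv:2608.15824, 2026.

\bibitem{kimfan}
J.~Kim and C.~Fan.
Coordinatewise epsilon for Adam under heavy-tailed noise.
arXiv:2611.09596, 2026.

\bibitem{kingma}
D.~P. Kingma and J.~Ba.
Adam: a method for stochastic optimization.
\emph{ICLR}, 2015.

\bibitem{reddi}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond.
\emph{ICLR}, 2018.

\bibitem{schaipp}
F.~Schaipp, R.~Ohana, M.~Eickenberg, A.~Defazio, and R.~M. Gower.
MoMo: momentum models for adaptive learning rates.
\emph{ICML}, 2024.

\bibitem{xie}
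S.~Xie, M.~A. Mohamadi, and Z.~Li.
Adam exploits \(\ell_\infty\)-geometry of loss landscape via coordinate-wise
adaptivity.
arXiv:2410.08198, 2024.

\bibitem{yu}
D.~Yu, H.~Tao, Y.~Wan, L.~Luo, and L.~Zhang.
Open problem: is AdamW effective under heavy-tailed noise?
arXiv:2606.23676, 2026.

\bibitem{zhang}
Y.~Zhang, B.~Li, C.~Chen, Z.-Q. Luo, and R.~Sun.
Adam converges without any modification on update rules.
arXiv:2603.02092, 2026.

\end{thebibliography}

\end{document}
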